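# Satisfiable subsystems of linear equations of width r: the approximation exponent r − 1 in the number of variables is optimal unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $r$-MAX-SATISFY we are given linear equations over the rationals, each containing at most $r$ of the $n$ variables, and we seek a largest satisfiable subsystem. Nutov and Reichman gave a greedy $\Omega(n^{-(r-1)})$-approximation algorithm. We show that for every fixed $r\ge 2$ and $\varepsilon>0$, no polynomial time algorithm has ratio $\Omega(n^{-(r-1)+\varepsilon})$ unless FPT = W[1], even if all non-zero coefficients equal 1. In terms of the number $k$ of equations in an optimal solution we obtain the ratio $\Omega(k^{-1+1/r})$, and show that this exponent is optimal under the same assumption. The reduction is deterministic. It rests on a low-degree test in which lines carry derivatives.

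*Key words:* Linear equations, Satisfiable systems, Hardness of approximation, Low-degree tests

## 1 Introduction

When a system of linear equations has no solution, it is natural to look for an assignment that satisfies as much of it as possible. This leads to the following problem.

**MAX-SATISFY:**
*Instance:* A system $E$ of $m$ linear equations over $\mathbb Q$ in $n$ variables, with a weight $w(e)>0$ for each $e\in E$.
*Objective:* Among the subsystems that have a solution, find one of largest weight.

The problem is NP-hard to approximate within some fixed power of $m$ [2,3], and it has no $m^{-1+\varepsilon}$-approximation unless NP $\subseteq$ BPP [10]. Much less is known when the equations are short.

**Definition 1.1** *A system has* width *at most $r$ if no equation contains more than $r$ variables; $r$-MAX-SATISFY is the problem on such systems. A* sum system *of width $r$ consists of distinct equations of weight 1, each stating that the sum of $r$ distinct variables equals a given integer.*

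For width 2, the ratio $2^{-\log^{1-\varepsilon}m}$ is impossible unless NP has quasi-polynomial time algorithms [9]. For width 3, every constant ratio is NP-hard even on almost satisfiable systems [11]. On the positive side, Nutov and Reichman [20] obtained the ratio $\Omega(m^{-1+1/r})$ for fixed $r$. Their key step is an algorithm with ratio $1/(r\binom n{r-1})$, which does not depend on the number of equations. It solves each set of $r$ variables separately, and then keeps a matching of these sets.

That algorithm ignores all linear relations between equations on different sets of variables, and it loses a factor $n$ for every unit of width. We ask whether this loss is necessary. Over a fixed finite field there is no such hierarchy, as width 3 is already hardest [14]. Over the rationals the loss is necessary for every $r$, assuming FPT $\ne$ W[1].

**Theorem 1.1** *Fix $r\ge2$ and $0<\varepsilon<1$. Unless* FPT = W[1]*, no polynomial time algorithm distinguishes sum systems of width $r$ with $\mathsf{opt}=\binom nr$ from those with $\mathsf{opt}\le n^{1+\varepsilon}$. Under the same assumption, $r$-MAX-SATISFY has no approximation algorithm with ratio $\Omega(n^{-(r-1)+\varepsilon})$ or $\Omega(k^{-1+1/r+\varepsilon})$, where $k$ is the number of equations in an optimal solution.*

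The gap is nearly the widest possible. Every sum system has $\mathsf{opt}\le\binom nr$, and if all $n$ variables occur then Gaussian elimination satisfies at least $n/r$ equations. Under a different assumption, the factor $n^\varepsilon$ becomes polylogarithmic.

**Theorem 1.2** *Suppose that for some $\gamma>2/3$,* 3SAT *with $s$ clauses cannot be solved in time $2^{O(s^\gamma)}$. Then for every fixed $r\ge2$ there is a constant $c$ such that no polynomial time algorithm distinguishes sum systems of width $r$ with $\mathsf{opt}=\binom nr$ from those with $\mathsf{opt}\le n\log^c n$.*

This assumption follows from the Satisfiability Hypothesis of Stearns and Hunt [21]; see [19, Lemma 2.1]. A small addition to the algorithm of [20] matches the exponent of $k$ in Theorem 1.1.

**Theorem 1.3** *For fixed $r$, $r$-MAX-SATISFY has an approximation algorithm with ratio $\Omega(\max\{k^{-1+1/r},R^{-(r-1)}\})$, where $R$ is the rank of the system.*

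We know of no earlier lower bound for bounded width stated in terms of $n$ or $k$. The closest results concern other problems. Dinur and Manurangsi [7] ruled out the ratio $n^{-1+o(1)}$ for binary constraint satisfaction on $n$ variables over a large alphabet. They assumed the Exponential Time Hypothesis, which has since been refuted (see [19]). Manurangsi, Rubinstein and Schramm [18] proved tight hardness for Densest $k$-Subgraph in terms of $k$, assuming a strong form of the planted clique conjecture. Like them, we construct a graph that either has a large clique or has no small dense subgraph of a certain kind. Our construction is deterministic and starts from worst-case CLIQUE.

The main tool is a line versus line test for multiplicity codes [17], given in Lemma 3.1. With a constant number of derivatives, the test is sound even if each of $J$ lines agrees with only $J^\varepsilon\,\mathrm{poly}(d)$ others, where $d$ bounds the degree. Its analysis follows the plan of Arora and Sudan [4], developed in [12,13]: interpolate an equation through the lines, and then lift a solution from one line. Our equation is a differential one. Interpolating differential equations, and handling their singular solutions by repeated differentiation, are ideas from Kopparty [16] and from Kalev and Ta-Shma [15]. The encoding of CLIQUE uses low-degree extensions [5] and division by a vanishing polynomial [6].

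**Preliminaries:**

The *rank* of a system is the rank of its coefficient matrix, and equations are *independent* if their coefficient vectors are. Independent equations are always satisfiable. We write $\mathsf{opt}$ for the optimal weight. An approximation algorithm with ratio $\rho\le1$ runs in time polynomial in the bit length of the input and returns a solution of weight at least $\rho\cdot\mathsf{opt}$. Hidden constants may depend on $r$, $\varepsilon$ and $\gamma$. In the gap problems of Theorems 1.1 and 1.2, $n$ is assumed to exceed a constant, which may be taken as large as we wish.

CLIQUE asks whether a graph on $N$ vertices has a clique of size $\kappa$. It is solvable in time $\phi(\kappa)N^{O(1)}$ for a computable $\phi$ if and only if FPT = W[1] [8].

## 2 The reduction

Theorems 1.1 and 1.2 come from two choices of parameters in the following statement, which is proved in Section 3.

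**Theorem 2.1** *Fix $r\ge2$. Let $G$ be a graph on $N$ vertices, let $\kappa,h\ge2$ and $d,\mu,D\ge1$ be integers, and let $p$ be a prime. Put $\Lambda=4(\mu+1)d^2D^4$, and suppose that*

$$h^d\ge N,\qquad d\ge 2h\kappa^2,\qquad \binom{D+\mu+1}{\mu+1}>2rpdD,\qquad p>\Lambda. \tag{1}$$

*Then in time $p^{O(\mu d)}$ one can construct a sum system of width $r$ on $n=p$ variables such that:*

*(i) if $G$ has a clique of size $\kappa$, then $\mathsf{opt}=\binom nr$;*

*(ii) otherwise, $\mathsf{opt}\le n\,(2rd\Lambda^4)^{r-1}$.*

**Proof of Theorem 1.1:** Let $(G,\kappa)$ be an instance of CLIQUE with $\kappa\ge2$. Let $h$ be the least positive integer with $h^{h^2}\ge N$. If $h$ is smaller than $2\kappa^2$ or than a suitable constant, then $N$ is bounded by a computable function of $\kappa$, and we use exhaustive search. Otherwise set

$$d=h^2,\qquad D=d^2,\qquad \mu=\lceil 42r/\varepsilon\rceil,$$

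and take a prime $p$ with $d^\mu<p\le2d^\mu$.

The first two conditions in (1) hold by the choice of $h$. The binomial coefficient is at least $d^{2\mu+2}/(\mu+1)!$, while $2rpdD\le4rd^{\mu+3}$ and $\Lambda=4(\mu+1)d^{10}$. Since $\mu$ is a constant and $d$ is large, the other two conditions hold as well. Moreover $2rd\Lambda^4\le d^{42}$, so the bound in (ii) is at most $n^{1+\varepsilon}$.

As $(h-1)^{(h-1)^2}<N$, the construction takes time $p^{O(\mu d)}=h^{O(h^2)}=N^{O(1)}$. Thus a polynomial time algorithm that distinguishes the two cases gives FPT = W[1].

In case (i) we have $k=\binom nr$. An algorithm with either of the two stated ratios then satisfies $\Omega(n^{1+\varepsilon})$ equations, so it solves the gap problem with $\varepsilon/2$ in place of $\varepsilon$. $\square$

**Proof of Theorem 1.2:** Given a formula with $s$ clauses, let $\kappa=\lceil s^{1/3}\rceil$ and split the clauses into $\kappa$ groups of size at most $\kappa^2$. The graph $G$ has a vertex for each group and each assignment to its variables that satisfies it. Consistent assignments of different groups are adjacent. Then $G$ has a clique of size $\kappa$ exactly when the formula is satisfiable, and $N\le\kappa 8^{\kappa^2}\le2^{4\kappa^2}$.

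Let $\delta=(\gamma-2/3)/2$. Set

$$h=2,\qquad d=4\kappa^2,\qquad \mu=\lceil s^\delta\rceil,\qquad D=3(\mu+1),$$

and take a prime $p$ with $2^\mu<p\le2^{\mu+1}$. The binomial coefficient in (1) is at least $4^{\mu+1}$, and $d,D,\Lambda$ are polynomial in $\mu$. Hence (1) holds for large $s$. Since $\mu\le\log_2 n$, the bound in (ii) is $n\log^{O(1)}n$. The construction, followed by any polynomial time algorithm, takes time $2^{O(\mu^2d)}=2^{O(s^\gamma)}$. $\square$

## 3 Proof of Theorem 2.1

The proof consists of three statements. The first is the low-degree test. The second uses the test to turn $G$ into a graph with a gap, and the third turns that graph into equations.

Let $\mathbb F$ be the field with $p$ elements. Derivatives are the usual formal ones. A polynomial is *small* if its degree in each variable is less than $d$.

A *column* is a pair $(a,g)$, where $a\in\mathbb F$ and $g=(g_0,\dots,g_\mu)$ is a tuple of small polynomials in $\mathbb F[y]$. A *row* is a pair $(b,f)$, where $b\in\mathbb F$ and $f=(f_0,\dots,f_\mu)$ is a tuple of small polynomials in $\mathbb F[x]$. We call $a$ and $b$ their *positions*. The column and the row *agree* if

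$$g_i^{(j)}(b)=f_j^{(i)}(a)\qquad\text{for all }0\le i,j\le\mu. \tag{2}$$

A small polynomial $P\in\mathbb F[x,y]$ *induces* the column with $g_i=(\partial_x^iP)(a,y)$ at position $a$, and the row with $f_j=(\partial_y^jP)(x,b)$ at position $b$. These always agree. We say that $P$ *explains* a column if $g_0=P(a,y)$, and that it explains a row if $f_0=P(x,b)$.

An *agreement graph* is a bipartite graph with a column at each left vertex and a row at each right vertex, such that adjacent vertices agree and the neighbors of each vertex have distinct positions. Different vertices may otherwise share a position.

**Lemma 3.1** *Let $\Lambda=4(\mu+1)d^2D^4<p$ and let $\tau\ge1$. Consider an agreement graph with $J\ge1$ vertices and at least $\Lambda\tau J$ edges, where $\binom{D+\mu+1}{\mu+1}>JdD$. It has a non-empty subgraph of minimum degree at least $6d^2\tau$, all of whose vertices are explained by one small polynomial.*

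We prove this lemma in Section 4. In the next two lemmas, $\Gamma$ is a graph whose vertices, called *labels*, have positions in $\mathbb F$, and adjacent labels have different positions. A subgraph of $\Gamma$ is *thin* if it has at most one edge between any two positions.

**Lemma 3.2** *Assume (1). In time $p^{O(\mu d)}$ one can construct such a graph $\Gamma$ with the following properties.*

*(i) If $G$ has a clique of size $\kappa$, then $\Gamma$ has a clique with one label in every position.*

*(ii) Otherwise, every thin subgraph of $\Gamma$ with $t$ vertices, $1\le t\le rp$, has fewer than $d\Lambda^4t$ edges.*

**Proof:** Let $H=\{0,\dots,h-1\}\subseteq\mathbb F$, and identify the vertices of $G$ with distinct elements of $H^d$. Let $\Phi(u,v)$ be the polynomial in $2d$ variables, of degree less than $h$ in each, whose value on $H^d\times H^d$ is 0 if $uv$ is an edge of $G$ and 1 otherwise. Choose distinct elements $\zeta_{ij}\in\mathbb F$ for the ordered pairs $i\ne j$ in $\{1,\dots,\kappa\}$, and put

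$$\psi(y)=\prod_{i\ne j}(y-\zeta_{ij}),\qquad \pi(y)=\prod_{\eta\in H}(y-\eta).$$

We identify a small polynomial in $\mathbb F[x]$ with its coefficient vector in $\mathbb F^d$. A small polynomial $P=\sum_{l<d}P_l(y)x^l$ is then a curve $P(y)=(P_0(y),\dots,P_{d-1}(y))$.

A label at position $a$ consists of four columns $(a,g^X)$ and four rows $(a,f^X)$, indexed by $X\in\{A,B,C,W\}$. The columns must satisfy

$$g^A_0(\zeta_{ij})=g^B_0(\zeta_{j'i})\qquad\text{for all }i\text{ and all }j,j'\ne i. \tag{3}$$

Writing $u^X\in\mathbb F^d$ for the coefficient vector of $f^X_0$, the rows must satisfy

$$\pi(u^A_l)=\psi(a)\,u^C_l\quad(0\le l<d),\qquad \Phi(u^A,u^B)=\psi(a)\sum_{l<d}a^{ld}u^W_l. \tag{4}$$

Two labels at different positions are adjacent if, for every $X$, the $X$-column of each agrees with the $X$-row of the other. There are at most $p^{8(\mu+1)d}$ candidates for a label at each position, and $\Phi$ can be evaluated in time $p^{O(d)}$. This gives the running time.

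*Proof of (i).* Let $v_1,\dots,v_\kappa$ be a clique. Take curves $A,B$ of degree less than $\kappa^2$ with $A(\zeta_{ij})=v_i$ and $B(\zeta_{ij})=v_j$. The polynomials $\pi(A_l(y))$ and $\Phi(A(y),B(y))$ vanish at every $\zeta_{ij}$. Their degrees are less than $h\kappa^2\le d$ and $2dh\kappa^2\le d^2$, respectively. So there are small polynomials $C,W$ with

$$\pi(A_l(y))=\psi(y)\,C_l(y)\quad(0\le l<d),\qquad \Phi(A(y),B(y))=\psi(y)\sum_{l<d}y^{ld}W_l(y). \tag{5}$$

At every position, the columns and rows induced by $A,B,C,W$ satisfy (3) and (4). The resulting $p$ labels are pairwise adjacent.

*Proof of (ii).* Suppose that a thin subgraph has $t$ vertices, $1\le t\le rp$, and at least $d\Lambda^4t$ edges. We find a clique of size $\kappa$ in $G$.

Make a left copy and a right copy of each label in the subgraph, and replace each edge by the two edges between opposite copies of its ends. This bipartite graph has $2t\le2rp$ vertices and at least $d\Lambda^4\cdot2t$ edges. For each $X$, place the $X$-columns on the left and the $X$-rows on the right. By thinness, the result is an agreement graph.

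Apply Lemma 3.1 for the four indices in turn, with $\tau=d\Lambda^3,\ d\Lambda^2,\ d\Lambda,\ d$, each time to the subgraph obtained in the previous step. This is allowed because a graph of minimum degree at least $6d^2\tau$ has at least $\tau$ times as many edges as vertices. We obtain small polynomials $A,B,C,W$ and a non-empty subgraph of minimum degree at least $6d^3$ in which they explain all the corresponding columns and rows. Each side of this subgraph has at least $6d^3$ distinct positions.

By (4), the equalities (5) hold at $6d^3$ values of $y$. Since $A,B,C,W$ are small and $2h\kappa^2\le d$, both sides of each equality have degree less than $6d^3$. Hence (5) holds identically. Likewise, (3) shows that $A(x,\zeta_{ij})$ and $B(x,\zeta_{j'i})$ coincide at $d$ or more values of $x$, so they are equal. Thus there are $v_1,\dots,v_\kappa\in\mathbb F^d$ with $A(\zeta_{ij})=v_i$ and $B(\zeta_{ij})=v_j$ for all $i\ne j$.

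Substituting $y=\zeta_{ij}$ in (5) gives $v_i\in H^d$ and $\Phi(v_i,v_j)=0$. So $v_1,\dots,v_\kappa$ are pairwise adjacent vertices of $G$. $\square$

We now define the equations. Let $n=p$ and $K=(n+1)!+1$, and identify the labels with the integers $1,2,\dots$ in some order. There is a variable $z_a$ for each position $a$. For each clique $Y$ of size $r$ in $\Gamma$ we write the equation

$$\sum_{\ell\in Y}z_{\mathrm{pos}(\ell)}=\sum_{\ell\in Y}K^{\ell}, \tag{6}$$

and say that it *uses* the labels in $Y$. Different cliques give different right-hand sides, so this is a sum system. An assignment need not give the variables values of the form $K^\ell$. A rank argument shows that it gains little from this freedom.

**Lemma 3.3** *Suppose that every thin subgraph of $\Gamma$ with $t\le rn$ vertices has at most $\Delta t$ edges. Then the system (6) has $\mathsf{opt}\le n(2r\Delta)^{r-1}$.*

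**Proof:** Let $I$ be a non-empty satisfiable subsystem in which $q$ variables occur. We claim that $I$ uses at most $rq$ labels.

Let $I_0$ be a maximal independent subset of $I$, so $|I_0|\le q$, and let $e\in I\setminus I_0$. By Cramer's rule, the left-hand sides of $I_0\cup\{e\}$ satisfy a linear relation with integer coefficients $\lambda_{e'}$, where $\lambda_e\ne0$ and $|\lambda_{e'}|\le n!$ for all $e'$. As $I$ is satisfiable, the right-hand sides satisfy the same relation. That is, $\sum_\ell c_\ell K^\ell=0$, where $c_\ell$ is the sum of $\lambda_{e'}$ over the equations $e'\in I_0\cup\{e\}$ that use $\ell$.

The first non-zero $c_\ell$ would be divisible by $K$. Since $|c_\ell|\le(n+1)!<K$, all $c_\ell$ are zero. As $\lambda_e\neq0$, every label used by $e$ is also used by $I_0$. This proves the claim.

For each pair of variables that occur together in $I$, choose one equation of $I$ containing both, and take the edge of $\Gamma$ between its two corresponding labels. These edges form a thin subgraph with at most $rq$ vertices, so there are at most $\Delta rq$ such pairs. Hence some variable occurs together with at most $2r\Delta$ others. As $I$ has at most one equation on each set of $r$ variables, this variable is in at most $(2r\Delta)^{r-1}$ equations of $I$.

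Delete these equations and repeat the argument on the rest. After at most $n$ rounds nothing is left. $\square$

If $G$ has no clique of size $\kappa$, Lemmas 3.2 and 3.3 with $\Delta=d\Lambda^4$ give part (ii) of Theorem 2.1. If it has one, take the clique of Lemma 3.2(i) and set $z_{\mathrm{pos}(\ell)}=K^\ell$ for each of its labels. This satisfies one equation on every set of $r$ variables, which gives part (i). The number of equations and the bit length of each are $p^{O(\mu d)}$. This proves Theorem 2.1, given Lemma 3.1.

## 4 Proof of Lemma 3.1

We find one differential equation in $x$ that the columns satisfy, and one in $y$ that the rows satisfy. Solving the first from a single column gives a rational function that matches all the adjacent rows. The second forces this function to be a polynomial.

Let $Q\in\mathbb F[Z_0,\dots,Z_\mu]$ be non-constant, and let $Z_t$ be the last variable that occurs in it. The *separant* of $Q$ is $S=\partial Q/\partial Z_t$. We need the following form of the uniqueness theorem for differential equations (compare [16]).

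**Lemma 4.1** *Let $Q$ have total degree at most $D$ and separant $S$. There are polynomials $T_0,T_1,\ldots\in\mathbb F[Z_0,\dots,Z_\mu]$, with $\deg T_i\le1+2i(D-1)$, that have the following property. Let $u$ be an element of a commutative $\mathbb F$-algebra with a derivation, and let $\bar u=(u,u',\dots,u^{(\mu)})$. If $Q(\bar u)=0$, then*

$$S(\bar u)^{2i}\,u^{(i)}=T_i(\bar u)\qquad\text{for all }i\ge0.$$

**Proof:** For $T\in\mathbb F[Z_0,\dots,Z_t]$ put

$$\mathcal DT=\sum_{l<t}Z_{l+1}\left(S\,\frac{\partial T}{\partial Z_l}-\frac{\partial Q}{\partial Z_l}\,\frac{\partial T}{\partial Z_t}\right).$$

Then $\deg\mathcal DT\le\deg T+D-1$. Differentiating $Q(\bar u)=0$ gives

$$S(\bar u)\,u^{(t+1)}=-\sum_{l<t}\frac{\partial Q}{\partial Z_l}(\bar u)\,u^{(l+1)},$$

so the chain rule yields $S(\bar u)\cdot(T(\bar u))'=(\mathcal DT)(\bar u)$.

Define $T_0=Z_0$ and $T_{i+1}=S\cdot\mathcal DT_i-2i\,T_i\cdot\mathcal DS$. The identity for $i+1$ follows by differentiating the identity for $i$ and multiplying by $S(\bar u)^2$. Each step raises the degree by at most $2(D-1)$. $\square$

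**Step 1: Interpolation.** There are $\binom{D+\mu+1}{\mu+1}>JdD$ monomials of degree at most $D$ in $Z_0,\dots,Z_\mu$. For one column $(a,g)$, the identity $Q_0(g(y))=0$ imposes at most $dD$ homogeneous linear conditions on a polynomial $Q_0$ of degree at most $D$. So some non-zero $Q_0$ of degree at most $D$ satisfies this identity for all columns.

As long as $Q_i$ is not constant, let $Q_{i+1}$ be its separant. Since $p>D$, all these polynomials are non-zero, and the sequence reaches a constant within $D$ steps. The *type* of a column is the least $i$ with $Q_{i+1}(g(y))\ne0$; for this $i$ we have $Q_i(g(y))=0$. There are at most $D$ types. Define types of rows in the same way, using a separate interpolation.

Keep only the edges between one type of columns and one type of rows, chosen so that at least $\Lambda\tau J/D^2$ edges remain. We then have polynomials $Q,\hat Q$ of degree at most $D$, with separants $S,\hat S$, such that all columns and rows of the chosen types satisfy

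$$Q(g(y))=0,\quad S(g(y))\ne0,\qquad \hat Q(f(x))=0,\quad \hat S(f(x))\ne0. \tag{7}$$

Delete the edge between $(a,g)$ and $(b,f)$ if $S(g(b))=0$ or $\hat S(f(a))=0$. The non-zero polynomials in (7) have degree less than $dD$, and the neighbors of a vertex have distinct positions. So at most $dDJ$ edges are deleted, and at least $\theta J$ remain, where

$$\theta=3(\mu+1)d^2D^2\tau\ge6d^2\tau.$$

Repeatedly remove vertices of degree less than $\theta$. This removes fewer than $\theta J$ edges, so some edges survive. From now on we work in one connected component of what is left. It has minimum degree at least $\theta$, and each of its edges satisfies

$$S(g(b))\ne0,\qquad \hat S(f(a))\ne0. \tag{8}$$

It remains to show that one small polynomial explains this component.

**Step 2: Each side satisfies the equation of the other.** Let $(a,g)$ be a column. By (2) and (7), the polynomial $\hat Q(g_0,g_0',\dots,g_0^{(\mu)})$ vanishes at the position of every adjacent row. Its degree is less than $dD\le\theta$, so

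$$\hat Q(g_0,g_0',\dots,g_0^{(\mu)})=0. \tag{9}$$

For a row $(b,f)$ put $\tilde f(x,y)=\sum_{j\le\mu}f_j(x)(y-b)^j/j!$. By (2), every adjacent column $(a,g)$ satisfies

$$(\partial_x^i\tilde f)(a,y)\equiv g_i(y)\pmod{(y-b)^{\mu+1}}\qquad(0\le i\le\mu). \tag{10}$$

Expand $Q(\tilde f,\partial_x\tilde f,\dots,\partial_x^\mu\tilde f)$ in powers of $y-b$. The first $\mu+1$ coefficients are polynomials in $x$ of degree less than $dD$. By (7) and (10), they vanish at the position of every adjacent column. Hence

$$Q(\tilde f,\partial_x\tilde f,\dots,\partial_x^\mu\tilde f)\equiv0\pmod{(y-b)^{\mu+1}}. \tag{11}$$

**Step 3: Lifting a column.** Fix a column $c=(a,g)$ and put $s(y)=S(g(y))$. With the polynomials $T_i$ of Lemma 4.1 for $Q$, define

$$P_c(x,y)=\sum_{i<d}\frac{T_i(g(y))}{s(y)^{2i}}\cdot\frac{(x-a)^i}{i!}\ \in\ \mathbb F(y)[x].$$

Let $(b,f)$ be an adjacent row. By (8), $s(b)\ne0$. By (11), Lemma 4.1 applies to $\tilde f$ in the algebra $\mathbb F[x,y]/((y-b)^{\mu+1})$ with the derivation $\partial_x$. Substituting $x=a$ and using (10), we get

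$$s(y)^{2i}\,(\partial_x^i\tilde f)(a,y)\equiv T_i(g(y))\pmod{(y-b)^{\mu+1}}\qquad\text{for all }i.$$

Since $\deg_x\tilde f<d<p$, Taylor's formula in $x$ gives $P_c\equiv\tilde f\pmod{(y-b)^{\mu+1}}$. Thus every row $(b,f)$ adjacent to $c$ satisfies

$$(\partial_y^jP_c)(x,b)=f_j(x)\qquad(0\le j\le\mu). \tag{12}$$

Put $\sigma=s^{2d}$ and $L=2d^2D$. By the bound on $\deg T_i$, both $\sigma$ and $\sigma P_c$ are polynomials of degree at most $L$ in $y$. By the quotient rule, $\sigma^{\mu+1}\partial_y^jP_c$ is a polynomial of degree at most $(\mu+1)L$ in $y$ for each $j\le\mu$. Therefore

$$\sigma^{(\mu+1)D}\,\hat Q(P_c,\partial_yP_c,\dots,\partial_y^\mu P_c)$$

is a polynomial of degree at most $(\mu+1)DL<\theta$ in $y$. By (7) and (12), it vanishes identically in $x$ whenever $y$ is the position of a row adjacent to $c$. There are at least $\theta$ such positions, so

$$\hat Q(P_c,\partial_yP_c,\dots,\partial_y^\mu P_c)=0. \tag{13}$$

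**Step 4: The lift is a small polynomial.** Let $(b,f)$ be a row adjacent to $c$, and let $(a^*,g^*)$ be any column adjacent to that row. We claim that

$$P_c(a^*,y)=g^*_0(y). \tag{14}$$

Both sides lie in the algebra of rational functions of $y$ with no pole at $b$. By (13) and (9), both solve the differential equation given by $\hat Q$. By (12) and (2), both have $j$th derivative $f_j(a^*)$ at $b$, for $j\le\mu$. By (8), $\hat S(f(a^*))\ne0$. Lemma 4.1 for $\hat Q$ now shows that the two sides have the same derivatives of every order at $b$.

Hence all derivatives of the polynomial $\sigma(y)\,(P_c(a^*,y)-g_0^*(y))$ vanish at $b$. Its degree is less than $L+d<p$, so it is zero. This proves (14).

The row $(b,f)$ has at least $d$ neighbors with distinct positions $a^*$, and $\deg_xP_c<d$. By (14) and Lagrange interpolation in $x$, $P_c$ is a small polynomial, and it is determined by the neighbors of this row. So any two columns with a common neighbor have the same lift. By connectivity, all columns of the component have the same lift $P$. It explains the rows by (12) and the columns by (14). $\square$

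## 5 Proof of Theorem 1.3

We use the following result.

**Lemma 5.1 ([20, Theorem 2.1])** *For fixed $r$, $r$-MAX-SATISFY on $n\ge r$ variables has an approximation algorithm with ratio $1/(r\binom n{r-1})$.*

We may assume that every equation contains a variable. A variable that occurs in a system also occurs in each maximal independent subsystem. So at most $rj$ variables occur in a system of rank at most $j$. After unused variables are discarded (keeping at least $r$ variables), Lemma 5.1 has ratio at least $1/(r^rj^{r-1})$ on such a system.

Sort the equations by non-increasing weight. Scan them in this order and greedily build a maximal independent set $I_0$. Also run the algorithm of Lemma 5.1 on every prefix of the order. Return the heaviest of all these solutions, and denote its weight by $\mathsf{alg}$. The run on the whole system gives the ratio $\Omega(R^{-(r-1)})$.

Let $F$ be an optimal solution with $k$ equations, let $j=\lceil k^{1/r}\rceil$, and let $E'$ be the longest prefix of rank at most $j$. Then $w(F\cap E')\le r^rj^{r-1}\,\mathsf{alg}$. If $E'\ne E$, then $I_0$ contains $j$ equations of $E'$, each at least as heavy as every equation outside $E'$. So $w(F\setminus E')\le(k/j)\,w(I_0)$, which is also true if $E'=E$. Consequently,

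$$\mathsf{opt}\le\left(r^rj^{r-1}+k/j\right)\mathsf{alg}=O(k^{1-1/r})\cdot\mathsf{alg}.\qquad\square$$

## 6 Conclusions

Assuming FPT $\ne$ W[1], we have determined the polynomial time approximation exponent of $r$-MAX-SATISFY for every fixed $r\ge2$. It is $r-1$ in terms of the number of variables or the rank, and $1-1/r$ in terms of the size of an optimal solution. The assignment in Theorem 2.1(i) is integral, so the lower bounds also apply when integer solutions are required.

The gap problem of Theorem 1.1 is not NP-hard unless NP has quasi-polynomial time algorithms. Indeed, if $\mathsf{opt}=\binom nr$, then the value of each variable is determined by the $r+1$ satisfied equations on some $r+1$ variables. This leaves at most $m^{r+1}$ candidate values per variable. Splitting the variables into $r$ nearly equal parts gives an $r$-player game with independent questions, in which each player answers a variable with a candidate value. Its value is 1 in one case and $o(1)$ in the other. For fixed $r$, the value of such a game of size $s$ can be estimated within any constant additive error in time $s^{O(\log s)}$ [1].

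Two questions remain. Our reduction allows $m$ to be superpolynomial in $n$, so it does not determine the best ratio in terms of $m$. Also, $n$ grows with the size of $G$ and is not a function of $\kappa$ alone. Thus Theorem 1.1 does not exclude a better ratio in time $\phi(n)\cdot m^{O(1)}$ for a fast growing function $\phi$.
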